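# Approximability of Robust Network Design with Directed Tree-Demands

Claude

*Autonomous unpublished manuscript*

We study single-path oblivious robust network design in an undirected graph, when the valid demands are those routable on a given *directed* capacitated tree. Constant factor approximations are known for directed stars (the asymmetric hose model) and for undirected trees. Olver and Shepherd asked whether one exists for directed trees. We show that none does, unless P = NP. For trees of height $h$, the problem is NP-hard to approximate within $\Omega(\sqrt h)$. On graphs with $n$ vertices, it cannot be approximated within $\Omega(\sqrt{\log\log n/\log\log\log n})$ unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. The construction also gives unconditional gaps of the same orders between single-path and multipath routing.

We complement this with a randomized $O(h^2)$-approximation for all directed trees of height $h$. Every fixed height therefore admits a constant factor, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best such factor grows polynomially with the height.

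*Keywords*: robust network design; hose model; hardness of approximation

---

**1. Introduction.** In *robust network design* (RND), introduced by Ben-Ameur and Kerivin [4], capacity must be bought on an undirected graph before the traffic is known. All that is given is a *universe* of possible demand matrices. Each ordered pair of terminals commits to one path, and each edge receives enough capacity for the worst matrix in the universe. The aim is to choose the paths so that this capacity is as cheap as possible.

Tree embeddings give an $O(\log n)$-approximation for any efficiently separable universe, as observed by Gupta (see Chekuri [5]). Olver and Shepherd [20] proved that a polylogarithmic loss is unavoidable in general, unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. This leaves the question of which universes allow a constant factor.

The basic example is the hose model (Fingerhut et al. [12], Duffield et al. [9]), which limits only the traffic at each terminal. Its symmetric version can be solved exactly (Goyal et al. [14]). One can add *direction*, with separate limits on sending and receiving, and a constant factor is still achievable (Gupta et al. [15]). One can instead add *hierarchy*, by allowing the demands routable on an undirected capacitated tree. For this model Olver and Shepherd gave an 8-approximation. They asked [20, §4.1 and §5] whether a constant factor is possible for the demands routable on a directed tree, which combine the two features, or more generally on a directed graph. To our knowledge, the only bounds known for directed trees were APX-hardness and the general $O(\log n)$-approximation.

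We answer the question in the negative. In §2 we show that for directed trees of height $h$, approximation within $\Omega(\sqrt h)$ is NP-hard. Letting the height grow gives a hardness factor of $\Omega(\sqrt{\log\log n/\log\log\log n})$, unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. The hard universes are simple. They are asymmetric hose models in which each receiver accepts traffic from one group of senders, and any two groups are nested or disjoint. An organization with a server for each department, each division, and so on, has demands of this form.

In §3 we give a randomized algorithm with expected ratio $8h(h+1)$ for every directed tree of height $h$. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable in randomized polynomial time is $h^{\Theta(1)}$. We do not determine the exponent, and for unrestricted height we do not improve on $O(\log n)$.

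In §4 we show, with no complexity assumption, that single-path routing can cost $\Omega(\sqrt h)$ times as much as multipath oblivious routing. For undirected trees this ratio is at most 8, by the results of [20].

**Other related work.** Olver [19] studies hierarchical hubbing for undirected tree-demands. Fréchette et al. [13] consider hose models with arbitrary bounds on individual pairs. Al-Najjar et al. [1] prove hardness for general polytopes under dynamic routing.

Our reduction passes through a special case of the multicommodity facility location problem of Poplawski and Rajaraman [21]. Each client needs a chain of services from a hierarchy, and buys a tree that reaches a provider of each. If a client must instead obtain all its services at one location, and opening costs do not depend on the location, Svitkina and Tardos [23] give a constant factor for any number of levels. Our instances rely on clients using several locations.

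Several ingredients of the reduction have earlier sources. We use a multiprover form of label cover in the spirit of Feige [11] and Chuzhoy and Naor [7]. Random sparsification is used to remove short cycles from hardness constructions by Andrews [2] and Dinitz et al. [8]. Recursive constructions give $\log\log n$ hardness for other network design problems in Chuzhoy et al. [6]. Gluing copies of a structure along one vertex class at a time comes from the partite construction of Nešetřil and Rödl [18]. The algorithm of §3 builds on the sampling methods of Gupta et al. [15, 16] and Hayrapetyan et al. [17].

**1.1. Model and definitions.** We are given a connected undirected graph $G=(V,E)$ with $n$ vertices, costs $c(e)\ge0$, and terminals $W\subseteq V$. We are also given a *directed tree* $T$. This is a tree with leaf set $W$, rooted at an internal node, in which each edge has a nonnegative capacity for each of its two directions. Its *height* is the largest number of edges on a path from the root to a leaf. It is *oriented* if every edge has capacity zero in some direction.

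A nonnegative matrix $D$ with zero diagonal belongs to $\mathcal U_T$ if sending $D_{ij}$ units from $i$ to $j$ in $T$, for all ordered pairs at once, respects the capacities. A *template* specifies an $i$–$j$ path $P_{ij}$ in $G$ for every ordered pair. Its cost is $\sum_e c(e)u(e)$, where

$$u(e)=\max_{D\in\mathcal U_T}\ \sum_{i,j:\ e\in P_{ij}}D_{ij}.\tag{1}$$

The *directed tree demand problem* asks for a template of minimum cost, and OPT denotes this cost. We write $[K]=\{1,\dots,K\}$.

**2. Hardness of directed tree-demands.** This section proves the following two theorems.

**Theorem 1.** *For every even $K\ge4$, it is NP-hard to approximate the directed tree demand problem within a factor $K/10$, even for oriented trees of height $K^2$.*

**Theorem 2.** *There is a constant $c_0>0$ such that the directed tree demand problem has no polynomial-time approximation with ratio $c_0\sqrt{\log\log n/\log\log\log n}$ for large $n$, unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.*

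Fix an even $K\ge4$, put $m=K^2$, and let $\varphi$ be a 3-CNF formula of size $N$.

**2.1. Overview of the reduction.** We call the senders *clients*, and there is one receiver for each *group* of clients. A template yields a subgraph for each client and a vertex set for each group, such that the subgraph of a client meets the set of every group containing it.

Each client has many *options*. An option costs $K$ to reach, and gives access to $K$ *points* at cost 1 each. If $\varphi$ is satisfiable, small vertex sets allow every client to use a single option, at cost $2K$. Otherwise, with small vertex sets, an option of a typical client has at most one useful point. The client can respond by using many options, at cost about $K^2$. It can also walk through a point to the option of another client. Such a walk is cheap, and an undirected graph cannot forbid it. We therefore use a recursion that forces the client to pay for walks at many different levels.

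The recursion has $K$ rounds. Each round encodes a new label cover instance, whose soundness is small compared with the reciprocal of all earlier degrees, and then adds $K$ levels of groups. Each round raises the cost of a typical client by $K/2$ in the unsatisfiable case, and leaves it at $2K$ in the satisfiable case.

**2.2. Two tools.** A *label cover* instance consists of a bipartite graph $(A,B,\mathcal E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. Write $a(e)\in A$ and $b(e)\in B$ for the ends of $e$. A labelling of $A$ by $\Sigma$ and of $B$ by $\Sigma'$ *satisfies* $e$ if $\pi_e$ takes the label of $a(e)$ to that of $b(e)$. We use the following standard result (Arora et al. [3], Feige [11], Raz [22]; see [8, §3] for the regular form).

> *Given $\varphi$ and $0<\varepsilon\le1/2$, one can construct in time $N^{O(\log(1/\varepsilon))}$ a label cover instance on a $d$-regular graph with $|A|=|B|$ and $|\Sigma'|\le|\Sigma|$. The numbers $d$ and $|\Sigma|$ depend only on $\varepsilon$ and are at most $\varepsilon^{-O(1)}$. If $\varphi$ is satisfiable, some labelling satisfies every edge. Otherwise no labelling satisfies more than an $\varepsilon$ fraction.*

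The second tool will determine how copies are glued together. Its proof is the deletion argument of Erdős and Hajnal [10].

**Lemma 1.** *Let $\Omega$ be a finite set of at least two "slots", let $p\ge1$ be an integer, and let $0<\lambda\le1/2$. There are integers $U$ and $H$ with $U/\lambda\le H\le(p|\Omega|/\lambda)^{O(m)}$, and families $\mathcal H_1,\dots,\mathcal H_p$ of $H$ maps $\Omega\to[U]$ each, with the following properties.*

(i) *Form the incidence multigraph, which has a node for each member $\tau$ of each family, a node for each element of $[U]$, and an edge from $\tau$ to $\tau(\omega)$ for each slot $\omega$. It has no cycle of length at most $2m$. In particular it has no parallel edges, so every $\tau$ is injective.*

(ii) *For every $i$, all slots $\omega\ne\omega'$, and all $R,R'\subseteq[U]$,*
$$\mathbb P_{\tau\in\mathcal H_i}\big(\tau(\omega)\in R,\ \tau(\omega')\in R'\big)\le 2|R||R'|/U^2+\lambda .$$

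*A randomized procedure, running in time polynomial in $pH|\Omega|$, outputs families of this size that satisfy* (i) *and* (ii) *with probability at least $1-1/(5m)$.*

*Proof.* Put $\alpha=\lceil3/\lambda^2\rceil$, $U=20m(2p\alpha|\Omega|^2)^m$, and $H=\alpha U$. Draw $2H$ independent uniform maps for each family.

For fixed $i,\omega,\omega',R,R'$, the number of maps satisfying the event in (ii) has mean $2H|R||R'|/U^2$. By Hoeffding's inequality, it exceeds its mean by $\lambda H$ with probability at most $e^{-\lambda^2H}\le e^{-3U}$. There are at most $p|\Omega|^24^U\le e^{2U}$ choices. So except with probability $e^{-U}\le1/(10m)$, no such excess occurs.

The expected number of cycles of length $2\ell$ is at most
$$(2pH)^\ell\,U^\ell\,|\Omega|^{2\ell}\,U^{-2\ell}=(2p\alpha|\Omega|^2)^\ell .$$
The sum over $1\le\ell\le m$ is at most $U/(10m)$. So except with probability $1/(10m)$, there are at most $U$ short cycles. Repeatedly delete a map lying on a short cycle, stopping after at most $U\le H$ deletions, and then trim each family to size $H$. Outside the two bad events, (i) and (ii) hold. ∎

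**2.3. Systems.** The recursion acts on the following objects.

**Definition 1.** A *system* $\mathcal S$ has four parts.

- A graph whose vertices are *clients*, *options*, and *points*. The set of clients is $J$, and the points are partitioned into *classes* $X_1,\dots,X_K$. Each option is joined to one client by a *long* edge of length $K$, and to one point of each class by an edge of length 1. There are no other edges, and every client has an option.
- A laminar family of subsets of $J$, called *groups*. Each group $g$ has a *price* $\beta_g>0$.
- A *quota* $\nu_k$ for each class, with $0<\nu_k\le|J|$.
- A set $I\subseteq[K]$ of *pending* classes.

The system is *$\Delta$-bounded* if all degrees are at most $\Delta$ and $|X_k|\le\Delta\nu_k$ for all $k$.

A pending class stands for a level of groups that has not yet been added. The next two definitions describe the satisfiable and unsatisfiable cases.

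**Definition 2.** A system is *$\ell$-easy* if one can choose an option $o_j$ of each client $j$, a set $Q_k\subseteq X_k$ for each $k\in[K]$, and a set $Y_g$ of points for each group, such that:

- $|Q_k|\le\nu_k$, and $Q_k$ contains the class $k$ neighbour of every $o_j$;
- $Y_g$ contains a neighbour of $o_j$ for every $j\in g$;
- $\sum_g\beta_g|Y_g|\le\ell|J|$.

**Definition 3.** A *selection* consists of an arbitrary vertex set $Y_g$ for each group, and a set $Q_k\subseteq X_k$ for each pending class. Its *load* is
$$L=\frac1{|J|}\sum_g\beta_g|Y_g|+\sum_{k\in I}\frac{|Q_k|}{\nu_k}.$$
A *connector* for a client $j$ is a connected subgraph $Z$ that contains $j$ and meets $Y_g$ for every group $g\ni j$. Its *score* is its total length $\mathrm{len}(Z)$ plus the number of $k\in I$ for which $Z$ misses $Q_k$. The system is *$(r,\delta)$-hard* if, for every selection, the fraction of clients having a connector of score less than $r$ is at most $\delta(1+L)$.

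**2.4. Opening and closing.** Let $\mathcal S$ be $\Delta$-bounded, for an integer $\Delta$, and put $q=\Delta^{m+1}$. At most $q$ vertices lie within $m$ edges of any vertex. We can thus greedily find a colouring $\chi$ of the points with colours $[q]$, in which distinct points within $m$ edges of each other have distinct colours.

We define two operations. Each builds a new system $\mathcal S'$ from *copies* of $\mathcal S$. In both, every copy $C$ has its own set of $|J|$ clients, and each group $g$ of $\mathcal S$ gives an *inherited* group $g^C$ of price $\beta_g$.

*Opening.* This applies when no class is pending. Put $M=q\Delta$, and take the label cover instance for $\varphi$ with $\varepsilon=1/(\Delta K^2M^2)$.

A *$k$-view* is a $K$-tuple whose $k$th entry lies in $B\times\Sigma'$ and whose other entries lie in $A\times\Sigma$. Let $\mathcal V_k$ be the set of $k$-views. For $\mathbf e\in\mathcal E^K$ and $\sigma\in\Sigma^K$, define $v_k(\mathbf e,\sigma)\in\mathcal V_k$ by
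$$v_k(\mathbf e,\sigma)_i=\begin{cases}(a(e_i),\sigma_i)&\text{if } i\ne k,\\ (b(e_k),\pi_{e_k}(\sigma_k))&\text{if } i=k.\end{cases}$$

Call $\mathbf e$ and $\mathbf e'$ *close* if $e_i$ and $e'_i$ share an end for every $i$. With $p=(2d)^{Km}$, greedily find a colouring $\psi:\mathcal E^K\to[p]$ in which distinct tuples have distinct colours whenever they are linked by at most $m$ steps between close tuples. Apply Lemma 1 with this $p$, with $\Omega=[q]\times\Sigma^K$, and with $\lambda=1/(\Delta q^2|\Sigma|^K)$.

The new classes are $X'_k=X_k\times\mathcal V_k\times[U]$. There is a copy $C=(\mathbf e,\tau)$ for each $\mathbf e\in\mathcal E^K$ and $\tau\in\mathcal H_{\psi(\mathbf e)}$. Its points are
$$[x,\sigma]_C=\big(x,\ v_k(\mathbf e,\sigma),\ \tau(\chi(x),\sigma)\big),\qquad k\in[K],\ x\in X_k,\ \sigma\in\Sigma^K .$$
For each option $o$ of $\mathcal S$ and each $\sigma$, the copy has its own option $(o,\sigma)$. This option is joined to the client of $C$ corresponding to the client of $o$, and to $[x,\sigma]_C$ for each point $x$ adjacent to $o$.

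The options and points of $C$ with a given $\sigma$ form a *sheet*. Since $\tau$ is injective, the sheets of a copy are disjoint. There are no groups other than the inherited ones. The quotas are $\nu'_k=\nu_k|A|^KU$, and all classes become pending.

*Closing a pending class $k$.* Apply Lemma 1 with $p=1$, $\Omega=[q]$, and $\lambda=1/(q\Delta)$. Take a copy of the graph of $\mathcal S$ for each $\tau\in\mathcal H_1$. Put $X'_k=X_k\times[U]$, and identify the point $x\in X_k$ of copy $\tau$ with $(x,\tau(\chi(x)))$. The copies are otherwise disjoint.

The quotas are $\nu'_k=U\nu_k$, and $\nu'_{k'}=H\nu_{k'}$ for $k'\ne k$. We add one new group $g^*$, consisting of the whole new client set $J'$, with price $\beta^*=|J'|/\nu'_k$. Class $k$ ceases to be pending.

In both operations the new quotas are at most $|J'|$, since $U\le H$ and $|A|\le|\mathcal E|$.

**Lemma 2.** *Suppose $\mathcal S$ is $\ell$-easy. Then closing a class gives an $(\ell+1)$-easy system. If $\varphi$ is satisfiable, opening gives an $\ell$-easy system. Both statements hold even if the families fail* (i) *or* (ii) *of Lemma 1.*

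*Proof.* For closing, repeat the choices of $\mathcal S$ in every copy, and take $Q'_k=Y_{g^*}=Q_k\times[U]$. The new group contributes at most $\beta^*\nu'_k=|J'|$.

For opening, fix a labelling that satisfies every edge. In the copy $C=(\mathbf e,\tau)$, let $\sigma_i$ be the label of $a(e_i)$. Choose the options $(o_j,\sigma)$, and put $Y_{g^C}=\{[x,\sigma]_C:x\in Y_g\}$. Every view $v_k(\mathbf e,\sigma)$ used in this way agrees with the labelling, and exactly $|A|^K$ of the $k$-views do so. We may therefore take $Q'_k$ to be the product of $Q_k$, the set of these views, and $[U]$. ∎

**2.5. Projecting onto a copy.** In §§2.5–2.7 we assume that the families satisfy (i) and (ii). Let $\mathcal S'$ arise from either operation.

The *shared* points are all points after an opening, and the points of $X'_k$ after closing $k$. The last coordinate of a shared point is its *tag*. Every other vertex is *private*: it lies in one copy, together with all its edges. Each edge has a private end, so each copy is an induced subgraph. Let $\theta$ send each vertex of $\mathcal S'$ to the vertex of $\mathcal S$ from which it came. Then $\theta$ takes edges to edges of the same length.

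**Lemma 3.** *Suppose a walk of at most $m$ edges leaves a copy $C$ on its first step and returns to $C$ only on its last. Then its two ends coincide.*

*Proof.* The ends are shared points. Let $\tau$ be the map of $C$. Replace each private vertex of the walk by the map of its copy, and each shared point by its tag. After suppressing consecutive repetitions, we obtain a walk of at most $m$ edges in the incidence multigraph, between the tags of the two ends.

This walk avoids $\tau$. After a closing, this is because different copies use different members of the family. After an opening, two copies that share a point have close tuples. So every copy visited has a tuple within $m$ steps of the tuple of $C$. If such a copy used $\tau$, its tuple would have the same colour as that of $C$, and it would be $C$ itself.

Both tags are adjacent to $\tau$. If they differed, there would be a cycle of length at most $m+2\le2m$. So the tags agree. Since $\tau$ is injective, the two ends come from the same slot. Hence their images under $\theta$ have the same colour, and after an opening the ends also lie in the same sheet. The two images are within $m$ edges of each other in $\mathcal S$, so they are equal. The ends therefore coincide. ∎

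For a vertex $y$ within $m/2$ edges of $C$, let $\gamma_C(y)$ be the first vertex of $C$ on a walk of at most $m/2$ edges from $y$ to $C$. By Lemma 3, this does not depend on the walk. Given a selection of $\mathcal S'$, define for each group $g$ of $\mathcal S$
$$Y^C_g=\theta\big(\gamma_C(Y_{g^C})\big),$$
ignoring vertices at which $\gamma_C$ is undefined. Let $L_0$ be the part of the load due to inherited groups. Since $|Y^C_g|\le|Y_{g^C}|$, a uniformly random copy satisfies
$$\mathbb E_C\Big[\frac1{|J|}\sum_g\beta_g|Y_g^C|\Big]\le L_0.\tag{2}$$

**Lemma 4.** *Let $Z$ be a connector of length less than $m/2$ for the client of $C$ corresponding to $j$. Suppose $Z$ has $s$ vertices outside $C$. Then $Z\cap C$ is connected. Its image $\theta(Z\cap C)$ contains $j$, meets $Y^C_g$ for every group $g\ni j$, and has length at most $\mathrm{len}(Z)-s$.*

*Proof.* By Lemma 3, a simple path in $Z$ between two vertices of $C$ cannot leave $C$. So $Z\cap C$ is connected. For each $y\in Z$, following a path in $Z$ from $y$ to $C$ shows that $\gamma_C(y)\in Z\cap C$. Applying this to a vertex of $Z\cap Y_{g^C}$ shows that the image meets $Y^C_g$.

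Finally, root a spanning tree of $Z$ at the client. The parent edges of the $s$ outside vertices are distinct, lie outside $C$, and have length at least 1. ∎

**2.6. Closing preserves hardness.**

**Lemma 5.** *Let $\mathcal S$ be $(r,\delta)$-hard, where $r\le m/2$ and $\delta\ge1/\Delta$. Closing a pending class $k$ gives an $(r,3\delta)$-hard system.*

*Proof.* Fix a selection of $\mathcal S'$ with load $L$, and let $L^*=|Y_{g^*}|/(U\nu_k)$ be the contribution of the new group. For each copy $C$, complete the sets $Y^C_g$ to a selection of $\mathcal S$ by putting
$$Q^C_k=\theta(Y_{g^*}\cap X'_k\cap C),\qquad Q^C_{k'}=\theta(Q_{k'}\cap C)\quad\text{for }k'\in I\setminus\{k\}.$$
For $k'\ne k$ we have $\mathbb E_C|Q^C_{k'}|/\nu_{k'}=|Q_{k'}|/\nu'_{k'}$. Applying Lemma 1(ii) with $R'=[U]$ to each $x\in X_k$ gives
$$\mathbb E_C|Q_k^C|/\nu_k\le 2L^*+\lambda|X_k|/\nu_k\le2L^*+1 .$$
Together with (2), these bounds show that the selections of $\mathcal S$ have average load at most $2L+1$.

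Call a client *exceptional* if some private vertex in $Y_{g^*}$ can be reached from it, inside its own copy, in at most $m/2$ edges. There are at most $q|Y_{g^*}|$ exceptional clients. Since $\beta^*\ge H/U\ge q\Delta$, their fraction is at most $qL^*/\beta^*\le\delta L$.

Let $Z$ be a connector of score less than $r$ for a nonexceptional client of $C$, with $s$ vertices outside $C$. By Lemma 4, $\theta(Z\cap C)$ is a connector in $\mathcal S$. We show that its score is at most that of $Z$.

If $s=0$, then $Z$ meets $Y_{g^*}$ in a shared point. So the image meets $Q^C_k$, and the number of missed classes does not change.

If $s\ge1$, then $Z$ leaves $C$ through a point, so one of its outside vertices is an option. At most $s-1$ outside vertices are therefore points. Hence at most $s-1$ of the sets $Q_{k'}$ are met by $Z$ but not by $Z\cap C$. Allowing also for class $k$, the number of missed classes rises by at most $s$. The length falls by at least $s$.

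We now apply the hardness of $\mathcal S$ in each copy and average. The fraction of clients with a connector of score less than $r$ is at most $\delta(2+2L)+\delta L\le3\delta(1+L)$. ∎

**2.7. Opening increases hardness.**

**Lemma 6.** *Suppose $\varphi$ is unsatisfiable. Let $\mathcal S$ be $(r,\delta)$-hard with no pending class, where $r+K/2\le m/2$ and $\delta\ge1/\Delta$. Opening gives an $(r+K/2,\,3\delta)$-hard system.*

*Proof.* Fix a selection of $\mathcal S'$. Its load is $L=L_0+\sum_kL_k$, where $L_k=|Q_k|/\nu'_k$. Let $\Gamma(j)$ be the set of points within $m/2$ edges of $j$ in $\mathcal S$. Call the client $j$ of the copy $C$ *exceptional* if there are $\sigma\in\Sigma^K$, classes $k\ne k'$, and points $x,x'\in\Gamma(j)$ such that
$$[x,\sigma]_C\in Q_k\quad\text{and}\quad[x',\sigma]_C\in Q_{k'} .$$

**Claim 1.** *The fraction of exceptional clients is at most $2\delta+\delta\sum_kL_k$.*

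*Proof of the claim.* For $x\in X_k$ and $v\in\mathcal V_k$, let $\rho(x,v)$ be the fraction of tags $w$ with $(x,v,w)\in Q_k$. Put $\rho_j(v)=\sum_{x\in\Gamma(j)\cap X_k}\rho(x,v)$.

Distinct points of $\Gamma(j)$ have distinct colours. So for fixed $j$ and $\mathbf e$, Lemma 1(ii) and a union bound give
$$\mathbb P_\tau(\text{exceptional})\le2\sum_{k<k'}\Phi_{kk'}+\lambda q^2|\Sigma|^K,\tag{3}$$
where
$$\Phi_{kk'}=\sum_\sigma\rho_j\big(v_k(\mathbf e,\sigma)\big)\,\rho_j\big(v_{k'}(\mathbf e,\sigma)\big).$$

Say that a $k$-view is *based on* $\mathbf e$ if its vertices are $b(e_k)$ in position $k$ and $a(e_i)$ in each position $i\ne k$, whatever its labels. Let $\mu_k$ be the sum of $\rho_j(v)$ over the $k$-views based on $\mathbf e$.

Now take $j$ and $\mathbf e$ uniformly at random. By regularity, the tuple of vertices above is uniform over $|A|^K$ possibilities. Each point lies in $\Gamma(j)$ for at most $q$ clients $j$. Hence
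$$\mathbb E\,\mu_k\le\frac{q|Q_k|}{|J||A|^KU}=\frac{q\nu_kL_k}{|J|}\le qL_k .$$
By Markov's inequality, some $\mu_k$ exceeds $M=q\Delta$ with probability at most $\delta\sum_kL_k$.

Next fix $k<k'$, the client $j$, and all $e_i$ with $i\ne k$. The $k$-views based on $\mathbf e$ then depend only on $b(e_k)$, and the $k'$-views based on $\mathbf e$ depend only on $a(e_k)$. We use them to label the label cover instance at random. Each $b\in B$ for which $\mu_k\le M$ picks one of its $k$-views, taking $v$ with probability $\rho_j(v)/M$, and adopts the label in position $k$. Each $a\in A$ for which $\mu_{k'}\le M$ does the same with its $k'$-views, again adopting the label in position $k$. The choices are independent, and a vertex that picks nothing is labelled arbitrarily.

If the ends of $e_k$ pick $v_k(\mathbf e,\sigma)$ and $v_{k'}(\mathbf e,\sigma)$, then $e_k$ is satisfied. These two views determine $\sigma$, so the events for different $\sigma$ are disjoint. Whenever $\mu_k,\mu_{k'}\le M$, the edge $e_k$ is thus satisfied with probability at least $\Phi_{kk'}/M^2$. Soundness gives
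$$\mathbb E\big[\Phi_{kk'}\cdot\mathbf 1_{\mu_k\le M,\ \mu_{k'}\le M}\big]\le M^2\varepsilon .$$

We use (3) when all $\mu_k$ are at most $M$, and the trivial bound otherwise. The fraction of exceptional clients is then at most
$$\delta\sum_kL_k+K^2M^2\varepsilon+\lambda q^2|\Sigma|^K .$$
Each of the last two terms equals $1/\Delta\le\delta$. This proves the claim.

Now let $Z$ be a connector of score less than $r+K/2$ for a nonexceptional client $j$ of $C$. Its length is less than $K^2/2$, so it has fewer than $K/2$ long edges. By Lemma 4, $Z\cap C$ is connected, and so it uses a long edge into every sheet that it meets. It therefore meets fewer than $K/2$ sheets.

The points of $Z\cap C$ project into $\Gamma(j)$. Since the client is not exceptional, $Z$ meets at most one of the sets $Q_k$ in each sheet. So more than $K/2$ of these sets are either missed by $Z$ or met only outside $C$. The sets $Q_k$ are disjoint. If $Z$ misses $t$ of them and has $s$ vertices outside $C$, it follows that $s+t>K/2$.

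By Lemma 4, $\theta(Z\cap C)$ is a connector for $j$ under the selection $(Y^C_g)$, of length at most
$$\mathrm{len}(Z)-s<r+K/2-t-s<r .$$
Since $\mathcal S$ has no pending class, this length is its score. By (2), the hardness of $\mathcal S$, and Claim 1, the fraction of clients with a connector of score less than $r+K/2$ is at most
$$\delta(1+L_0)+2\delta+\delta\sum_kL_k\le3\delta(1+L).\qquad∎$$

**2.8. Completing the reduction.** Start with one client, one option, and one point in each class. All quotas are 1, and there are no groups or pending classes. Put $\Delta_0=2m^33^{K(K+1)}$. This system is $\Delta_0$-bounded, $0$-easy, and $(0,1/\Delta_0)$-hard.

Perform $K$ rounds, each consisting of an opening followed by the closing of all $K$ classes. The values of $\delta$ and $\Delta$ only increase, so $\delta\ge1/\Delta$ throughout. Let $\mathcal S$ be the final system. It has no pending class, and its groups form a tree with $m$ levels. By Lemmas 2, 5, and 6:

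- if $\varphi$ is satisfiable, then $\mathcal S$ is $m$-easy;
- if $\varphi$ is unsatisfiable, then $\mathcal S$ is $(m/2,\ 1/(2m^3))$-hard.

*The instance.* The terminals are the clients, together with a new vertex $t_g$ for each group. The graph $G$ is the graph of $\mathcal S$, with lengths as costs, plus an edge of cost $m$ from each $t_g$ to each point.

The tree $T$ has an internal node for each group, and three kinds of arcs:

- an arc of capacity 1 from each client to its smallest group;
- an arc of capacity $|J|$ from each group, other than the root, to its parent group;
- an arc of capacity $b_g=\beta_g/m^2$ from each group $g$ to the leaf $t_g$.

All reverse capacities are zero, so $T$ is oriented and has height $K^2$. A matrix lies in $\mathcal U_T$ exactly when it is supported on pairs $(j,t_g)$ with $j\in g$, each client sends at most 1, and each $t_g$ receives at most $b_g$.

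**Lemma 7.** *If $\varphi$ is satisfiable, then $\mathrm{OPT}\le(2K+1)|J|$. If $\varphi$ is unsatisfiable and all the families satisfy* (i) *and* (ii)*, then $\mathrm{OPT}\ge K^2|J|/4$.*

*Proof.* In the satisfiable case, take the choices of Definition 2. Route $j$ to $t_g$ through $o_j$ and a neighbour of $o_j$ in $Y_g$. The edges at $o_j$ carry only traffic of $j$, so they need capacity at most 1, at total cost at most $2K|J|$. The edges from $Y_g$ to $t_g$ need capacity at most $b_g$, at total cost at most $\sum_gmb_g|Y_g|\le|J|$.

In the unsatisfiable case, suppose that some template costs less than $m|J|/4$. For an edge $e$, consider the bipartite graph of pairs $(j,g)$, with $j\in g$, whose path uses $e$. The maximum in (1) is a fractional $b$-matching problem in this graph. By duality and total unimodularity, it equals the minimum weight of a vertex cover, where clients have weight 1 and group $g$ has weight $b_g$.

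Fix such a cover for each $e$. Let $F_j$ and $F_g$ be the sets of edges whose covers contain $j$ and $g$, respectively. Then $P_{jt_g}\subseteq F_j\cup F_g$ whenever $j\in g$, and
$$\sum_jc(F_j)+\sum_gb_g\,c(F_g)<m|J|/4 .$$

Let $Y_g$ be the set of vertices of $\mathcal S$ incident with $F_g$. All costs are at least 1, so $|Y_g|\le2c(F_g)$. This selection therefore has load at most $m^3/2$.

More than half of the clients have $c(F_j)<m/2$. For such a client, $F_j$ contains no edge of cost $m$, so it lies within $\mathcal S$. For each $g\ni j$, the path $P_{jt_g}$ has a first edge outside $F_j$, and that edge belongs to $F_g$. Hence the component of $j$ in $F_j$ is a connector of score less than $m/2$. But hardness limits the fraction of such clients to $(1+m^3/2)/(2m^3)\le1/2$, a contradiction. ∎

*The size of the instance.* In one operation, $q$, $1/\varepsilon$, $d$, and $|\Sigma|$ are at most $\Delta^{O(m)}$. Thus $p$, $|\Omega|$, and $1/\lambda$ are at most $\Delta^{O(Km^2)}$, and $H\le\Delta^{O(K^7)}$.

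A closing multiplies the maximum degree and the number of vertices by at most $H$, and does not change the ratios $|X_k|/\nu_k$. An opening multiplies the maximum degree by at most $(d|\Sigma|)^KH$, these ratios by at most $|\Sigma|^K$, and the number of vertices by at most $(|\mathcal E||\Sigma|)^KH$. Here $|\mathcal E|\le N^{O(m\log\Delta)}$.

After each operation we may therefore replace $\Delta$ by a bound $\Delta^{O(K^7)}$ that does not depend on $\varphi$. There are $K(K+1)$ operations, so $\log\Delta\le K^{O(K^2)}$ throughout. The instance has size
$$N^{K^{O(K^2)}}.\tag{4}$$

*Proof of Theorem 1.* For fixed $K$, the parameters in each use of Lemma 1 are constants, so suitable families can be found by exhaustive search. The reduction is then deterministic, and it is polynomial by (4). Since $(K/10)(2K+1)<K^2/4$, Lemma 7 gives the result. ∎

*Proof of Theorem 2.* Choose an even $K=\Theta(\sqrt{\log\log N/\log\log\log N})$, small enough that (4) is at most $N^{\log N}$. Then $K=\Omega(\sqrt{\log\log n/\log\log\log n})$, so for small $c_0$ the assumed algorithm has ratio at most $K/10$.

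Generate the families by the randomized procedure. There are at most $2m$ operations, so all families satisfy (i) and (ii) with probability at least $3/5$. Run the algorithm, and accept if its template costs less than $K^2|J|/4$. A satisfiable formula is always accepted, and an unsatisfiable one is rejected with probability at least $3/5$.

A rejection is thus always correct. For a satisfiable formula, repetition and self-reduction find a satisfying assignment with high probability, and this can be checked. Hence satisfiability has a zero-error algorithm with quasi-polynomial expected running time. ∎

**3. Trees of bounded height.** We now show that the hardness factor cannot grow faster than polynomially in the height.

**Theorem 3.** *There is a randomized polynomial-time algorithm for the directed tree demand problem whose expected cost is at most $8h(h+1)\,\mathrm{OPT}$, where $h$ is the height of $T$.*

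**3.1. A sampling algorithm.** For a nonroot node $v$, let $b^+(v)$ be the capacity from $v$ to its parent, and $b^-(v)$ the capacity in the other direction. For an internal node $v$, let $B^\pm(v)$ be the sum of $b^\pm$ over its children. Working upward from the leaves, we may lower capacities so that $b^\pm(v)\le B^\pm(v)$ at every internal nonroot node. This does not change $\mathcal U_T$.

Say that a pair of terminals *turns* at its lowest common ancestor. In any valid demand, the traffic turning at $z$ is at most $\beta_z=\min\{B^+(z),B^-(z)\}$. For each internal node $z$ with $\beta_z>0$, do the following in the subtree rooted at $z$.

1. Walk from $z$ to a leaf, at each step choosing a child with probability proportional to $b^+$. The leaf reached is the hub $r$. (This is the walk used for connected labellings in [20].)
2. Let $w(z)=\beta_z$. For $v$ with parent $v'$, let $w(v)=\min\{w(v'),b^+(v)\}$. Discard nodes of weight zero. Mark each remaining $v\ne z$ independently with probability $w(v)/w(v')$.
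3. Let $S_v$ be the set of terminals $i$ in the subtree of $v$ such that all nodes on the path from $i$ to $v$, except possibly $v$, are marked. Thus $S_i=\{i\}$ for a terminal $i$. Let $A_v$ consist of $r$ and the sets $S_y$ for all proper ancestors $y$ of $v$, up to $z$.
4. In the shortest path metric of $G$, compute a minimum spanning tree on $S_v\cup A_v$ with $A_v$ contracted. Let $F_v$ be the union of the corresponding shortest paths.
5. Repeat steps 2–4 with $b^-$ in place of $b^+$, keeping the same hub.

We distinguish the two passes by the superscripts $+$ and $-$.

By induction downward from $z$, every terminal in $S_v$ is joined to $r$ by the sets $F_y$ on the path from $v$ to $z$. A pair $(i,j)$ that turns at $z$ can therefore be routed within the sets $F^+_v$ on the path from $i$ to $z$ and the sets $F^-_v$ on the path from $j$ to $z$. Pairs that can carry no demand are routed arbitrarily.

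The traffic that turns at $z$ and starts in the subtree of $v$ is at most $w^+(v)$. The traffic that turns at $z$ and ends there is at most $w^-(v)$. So the cost of the template is at most the sum over $z$ of
$$\sum_vw^+(v)\,c(F^+_v)+\sum_vw^-(v)\,c(F_v^-).\tag{5}$$

**3.2. The analysis.** Write $\mathrm{mst}(S)$ for the cost of a minimum spanning tree on $S$ in the shortest path metric. The first lemma is the multistage sampling argument of [16, 17], which we prove in the form needed here.

**Lemma 8.** *For each $z$ and each pass, $\ \mathbb E\sum_vw(v)c(F_v)\le(h+1)\,\beta_z\,\mathbb E\,\mathrm{mst}(S_z\cup\{r\})$.*

*Proof.* Condition on $r$. Let $I_v$ indicate that all nodes on the path from $v$ to $z$, other than $z$, are marked. Then $\mathbb E I_v=w(v)/\beta_z$.

Let $A'_v$ consist of $r$ and the sets $S_y$, where $y$ ranges over the marked children of proper ancestors of $v$ that do not lie on this path. Let $\kappa_v$ be the cost of a minimum spanning tree on $S_v\cup A'_v$ with $A'_v$ contracted. Since $A'_v\subseteq A_v$, we have $c(F_v)\le\kappa_v$. Moreover $\kappa_v$ is independent of $I_v$, so
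$$w(v)\,\mathbb E\,c(F_v)\le\beta_z\,\mathbb E[I_v\kappa_v].$$

Root a minimum spanning tree of $S_z\cup\{r\}$ at $r$. If $I_v=1$, then $S_v\subseteq S_z\subseteq S_v\cup A'_v$. The parent edges of the terminals in $S_v\setminus\{r\}$ then join all of $S_v$ to $A'_v$, and so they cost at least $\kappa_v$. For nodes $v$ at the same depth, these edge sets are disjoint. Hence the sum of $I_v\kappa_v$ over any one depth is at most $\mathrm{mst}(S_z\cup\{r\})$. There are at most $h+1$ depths. ∎

**Lemma 9.** *Let $r_z$ be the hub chosen for $z$. For either sign, $\ \sum_z\beta_z\,\mathbb E\,\mathrm{mst}(S^\pm_z\cup\{r_z\})\le4h\,\mathrm{OPT}$.*

*Proof.* Let $r'_z$ be the end of a second walk from $z$, made with $b^-$. Since $b^\pm\le B^\pm$, induction down the tree shows that the two walks visit a node $v\ne z$ with probability at most $b^+(v)/\beta_z$ and $b^-(v)/\beta_z$, respectively. Also, $S^\pm_z$ meets the subtree of $v$ with probability at most $w^\pm(v)/\beta_z\le b^\pm(v)/\beta_z$.

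Let $\Pi_z$ be the set of pairs of distinct terminals in $(S_z^+\cup\{r_z\})\times(S_z^-\cup\{r'_z\})$. Fix an optimal template, with capacities $u^*$, and let $E_z$ be the union of its paths for the pairs in $\Pi_z$. Then $E_z$ connects all terminals of the two factors, so $\mathrm{mst}(S^\pm_z\cup\{r_z\})\le2c(E_z)$.

Fix an edge $e$ of $G$. Whenever $e\in E_z$, choose one pair of $\Pi_z$ whose path uses $e$. Let $D^z_{ij}$ be $\beta_z$ times the probability that $(i,j)$ is chosen. By the bounds above, routing $D^z$ on $T$ loads each arc below $z$ to at most twice its capacity, and loads no other arc.

Each arc lies below at most $h$ nodes, so $\frac1{2h}\sum_zD^z\in\mathcal U_T$. All the traffic of this matrix uses $e$. Therefore
$$\sum_z\beta_z\,\mathbb P(e\in E_z)\le2h\,u^*(e).$$
Multiplying by $2c(e)$ and summing over $e$ gives the lemma. ∎

Theorem 3 follows by applying Lemmas 8 and 9 to both sums in (5).

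**4. Single-path and multipath routing.** A *multipath* template specifies a unit flow for each pair instead of a path. Each term of (1) is then weighted by the amount of this flow on $e$. The instances of §2 have cheap multipath templates whether or not the formula is satisfiable.

**Theorem 4.** *For every even $K\ge4$, there is an instance with an oriented tree of height $K^2$ in which the single-path optimum is at least $K/10$ times the multipath optimum. For these instances, $K=\Omega(\sqrt{\log\log n/\log\log\log n})$.*

*Proof.* Apply the construction to a fixed unsatisfiable formula, using families that satisfy (i) and (ii). Lemma 7 gives $\mathrm{OPT}\ge K^2|J|/4$, and (4) gives the bound on $K$.

We claim that at every stage of the construction, if $\ell$ closings have been performed, then for some integer $R$:

- each client has exactly $R$ options, no two of which have a common point;
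- $|X_k|\le R\nu_k$ for all $k$;
- there are point sets $Y_g$, each containing a neighbour of every option of every client in $g$, with $\sum_g\beta_g|Y_g|\le\ell R|J|$.

This holds initially with $R=1$. An opening multiplies $R$ by $|\Sigma|^K$, and we repeat each $Y_g$ in all sheets of each copy. A closing keeps $R$, and we repeat each $Y_g$ in each copy and take $Y_{g^*}=X'_k$. The new group contributes $|J'|\,|X_k|/\nu_k\le R|J'|$. This proves the claim.

In the final instance, split the flow from $j$ to $t_g$ equally over the options of $j$, continuing from each option through a neighbour in $Y_g$. The edges at any option need capacity at most $1/R$, at total cost at most $2K|J|$. Each client sends at most a $1/R$ share of its traffic through any one point. So each edge from $Y_g$ to $t_g$ needs capacity at most $b_g/R$, and these edges cost at most $|J|$ in total. The multipath optimum is thus at most $(2K+1)|J|$. ∎

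**5. Conclusion.** Direction and hierarchy each allow a constant factor approximation in the hose model, but their combination does not, unless P = NP. For trees of height $h$, our bounds are $\Omega(\sqrt h)$ and $O(h^2)$, and it would be good to know the right exponent. The larger gap is for unrestricted height, between $(\log\log n)^{1/2-o(1)}$ and $O(\log n)$. In our construction every level raises the degrees to a power, which limits the height to $O(\log\log n)$. If this limit reflects the problem itself, then directed tree-demands may admit a $(\log\log n)^{O(1)}$-approximation.
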